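# A sampling theorem for stationary-increment harmonizable stable processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how sparsely one path of a stationary-increment harmonizable $\alpha$-stable process can be sampled without loss of information. Suppose that the kernel behaves at the origin like that of a harmonizable fractional stable motion with Hurst parameter $H$. Let $S(T)$ be the sum of the sampling gaps up to time $T$, each raised to the power $-\alpha H$. If $S(T)/\log^2T$ is unbounded and the times are separated and carry an arbitrarily small random jitter, the samples determine every frequency, amplitude and phase of the LePage series. They therefore determine the whole path, the index of stability and the spectral density, including its constant factor. If $S$ is bounded, they determine no unobserved value at a positive time, and spectral densities that agree near the origin give equivalent laws. For sampling near the times $k^\gamma$, the transition is at $\gamma=1+1/(\alpha H)$. For Poisson sampling with $\alpha H<1$, we also find the finite-sample resolution limit up to logarithms.

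**Keywords:** alias-free sampling, equivalence of measures, fractional stable motion, frequency estimation, harmonizable process, non-ergodic statistics

## 1. Introduction

A sequence of times *determines* a stochastic process if the whole path is almost surely a function of its values at these times. The classical example is a band-limited process sampled faster than the Nyquist rate. A fractional Brownian motion, in contrast, is determined by no separated sequence, because it is locally nondeterministic [17].

The harmonizable fractional stable motion (HFSM) is one of the stable counterparts of fractional Brownian motion [18, Section 7.7]. It has rough paths and unbounded spectrum as well. However, each path is a countable sum of sinusoids, and the process is non-ergodic [3].

Inference from a single path is nevertheless possible. Masry and Cambanis [15] estimate the spectral density of a stationary harmonizable stable process by smoothing a fractional power of the periodogram. Hoang and Spodarev [7] estimate the frequencies of the sinusoids instead. Ayache [1] estimates both parameters of a HFSM from wavelet integrals. In [8], Hoang and Spodarev convolve a stationary-increment process with a mollifier to make it stationary. They then recover the index of stability and, up to a constant, the kernel.

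The theory in [1] and [8] requires integrals of the path in continuous time. It leaves open which discrete observations are enough. A lattice of fixed mesh is not enough, because of aliasing. Classical alias-free schemes [19, 14] concern stationary second-order processes sampled at a positive rate. For Gaussian processes with stationary increments, [2] uses random times with mesh tending to zero.

The closest results on exact reconstruction known to us concern almost periodic functions. Such a function is determined by its values on a random array of finite density [5], and very thin random sets of integers are dense in the Bohr group [10]. These results do not apply to a HFSM, which is unbounded and varies by about $d^H$ across a gap of length $d$.

Let $0<\alpha<2$ and
$$X(t)=\operatorname{Re}\int_{\mathbb R}(e^{itx}-1)\Psi(x)\,M_\alpha(dx),\qquad t\in\mathbb R. \tag{1}$$
Here $M_\alpha$ is a complex isotropic symmetric $\alpha$-stable ($S\alpha S$) random measure with Lebesgue control measure, and $0\ne\Psi\in L^\alpha(\mathbb R,\min(1,|x|^\alpha)dx)$. Suppose that $|\Psi(x)|\asymp|x|^{-H-1/\alpha}$ near the origin, with $0<H<1$. For an arbitrary separated increasing sequence $(\tau_k)$ put
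$$S(T)=\sum_{k\ge2:\ \tau_k\le T}(\tau_k-\tau_{k-1})^{-\alpha H}.$$
Our main result (Corollary 1) describes what is learned by observing $X$ once at a random point near each $\tau_k$.

- If $S(T)/\log^2T$ is unbounded, the observations determine the path and the law of $X$ exactly.
- If $S(T)$ is bounded, they decide no nontrivial event about the sinusoids above any fixed frequency. The spectral density away from the origin cannot be estimated consistently.

No regularity or arithmetic condition is imposed on the gaps. In particular, a set of density zero can determine a HFSM on the whole line.

Section 2 introduces the series representation and the problem. Section 3 shows that the mollified process of [8] can be estimated even if the support of the mollifier contains a single observation. Section 4 contains both halves of the sampling theorem, and Section 5 a finite-sample counterpart. Section 6 states what remains open. The longer proofs are in the appendices.

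## 2. Preliminaries

We write $\mathcal Fv(x)=\int e^{itx}v(t)dt$. Positive constants $c,C$ may change from line to line. Two measures are *equivalent* if they have the same null sets. We use the standard formulas for the mean, variance and characteristic function of Poisson sums, and Mecke's formula [12].

### 2.1. Series representation

We call $f(x)=|\Psi(x)|^\alpha+|\Psi(-x)|^\alpha$, $x>0$, the *spectral density*. With $\lambda_\alpha=\frac1{2\pi}\int_0^{2\pi}|\cos x|^\alpha dx$,
$$\mathbb E\exp\Big\{i\sum_ku_kX(t_k)\Big\}=\exp\Big\{-\lambda_\alpha\int_0^\infty\Big|\sum_ku_k(e^{it_kx}-1)\Big|^\alpha f(x)dx\Big\}. \tag{2}$$
Thus the parameter of the model is $(\alpha,f)$. Put
$$m(d)=\int_0^\infty\min(1,xd)^\alpha f(x)\,dx,\qquad d\ge1.$$
Always $m(d)\le d^\alpha m(1)$. If $f(x)\le Cx^{-1-\beta}$ near the origin with $0<\beta<\alpha$, then $m(d)=O(d^\beta)$.

Let $(Z_j,R_j)$ be the points of a Poisson process on $(0,\infty)^2$ with intensity
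$$\nu(dx,dr)=c_\alpha f(x)\,\alpha r^{-1-\alpha}\,dx\,dr,\qquad c_\alpha^{-1}=\alpha\int_0^\infty(1-\cos r)r^{-1-\alpha}dr .$$
Let $A_j=R_je^{i\Theta_j}$ with independent uniform phases. Comparing characteristic functions with (2), we may take
$$X(t)=\sum_{j}\operatorname{Re}\big(A_j(e^{itZ_j}-1)\big). \tag{3}$$
The points are numbered so that $\rho_j=R_j\min(1,Z_j)$ decreases. Then $\rho_j=(c_\alpha m(1)/\Gamma_j)^{1/\alpha}$, where the $\Gamma_j$ are unit rate Poisson arrival times. The $Z_j$ are i.i.d. with density proportional to $\min(1,x)^\alpha f(x)$. This is the LePage series [18, Section 6.4], and $Q=\sum_j\rho_j^2<\infty$ a.s.

Let $\mathbb E'$ denote expectation given all $(Z_j,R_j)$. For coefficients $z_j$ that do not depend on the phases,
$$\mathbb E'\Big(\sum_j\operatorname{Re}(A_jz_j)\Big)^2=\tfrac12\sum_jR_j^2|z_j|^2, \tag{4}$$
and the fourth moment is at most three times the square of (4). Hence (3) converges for each $t$, a.s. and in conditional mean square. Setting $X(t)=0$ where it diverges gives a measurable version.

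### 2.2. Problem setting

Let $0\le\tau_1<\tau_2<\dots$ be deterministic with $\tau_{k+1}-\tau_k\ge\delta>0$. We observe the pairs $(t_k,X(t_k))$, where
$$t_k=\tau_k+\delta U_k .$$
The $U_k$ are i.i.d. uniform on $[0,1]$ and independent of $X$. Some jitter is needed in general: on a lattice, (2) depends on $f$ only through its periodization.

The width $\delta$ may be arbitrarily small. We use it as the unit of time, so that $\delta=1$. This rescales $f$ and does not affect the power-law conditions below.

A random variable is *determined by the observations* if it is a.s. equal to a Borel function of them.

## 3. Mollifier

Let $v\in C_c^\infty(0,1)$ be real with $\int v=0$, and let $w=\mathcal Fv$. Then $(1+x)|w(x)|\le C\min(1,x)$ for $x>0$. By (4) we may integrate (3) term by term. This gives the mollified process of [8],
$$\tilde X_v(s)=\int_0^1X(s+u)v(u)du=\sum_j\operatorname{Re}\big(A_jw(Z_j)e^{isZ_j}\big). \tag{5}$$

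Let $N(T,d)$ be the number of $k\ge2$ with $\tau_k\le T$ and $\tau_k-\tau_{k-1}\le d$. Given a function $\mu\ge1$ on $[1,\infty)$, consider the condition
$$\sup_{T\ge2,\ 1\le d\le T}\ \frac{N(T,d)}{\mu(d)\log T}=\infty. \tag{D}$$
Under (D), fix $(T_n,d_n)$ along which this ratio, denoted $\kappa_n$, tends to infinity. Let $K_n$ be the set of indices counted by $N_n=N(T_n,d_n)$. Passing to a subsequence, assume $\sum_n1/N_n<\infty$. Write $\|a\|_n^2=N_n^{-1}\sum_{k\in K_n}|a_k|^2$.

Put $\xi_k=\tilde X_v(\tau_k)$, and let $\xi^L_k$ be the sum of the first $L$ terms of its series (5). By (4),
$$\sup_n\mathbb E'\|\xi-\xi^L\|_n^2\le C\sum_{j>L}\rho_j^2\to0\quad\text{a.s. as }L\to\infty. \tag{6}$$

**Theorem 1.** *Assume (D). There are statistics $\hat\xi^{(n)}=(\hat\xi^{(n)}_k)_{k\in K_n}$, computed from $\mu$, $v$, the design and the observations with $\tau_k\le T_n$, such that*
$$\|\hat\xi^{(n)}-\xi\|_n\to0\quad\text{in probability}$$
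*for every $(\alpha,f)$ with $m=O(\mu)$.*

The proof is in Appendix A. It starts from the fact that $v(U_k)(X(t_k)-X(t_{k-1}))$ is conditionally unbiased for $\xi_k$. The variance of this estimate comes mostly from about $m(d_n)$ large sinusoids. Their contribution can be learned from the data and subtracted.

**Remark 1.** Theorem 1, and hence Theorem 2 below, remains valid if the $X(t_k)$ carry additive errors that have bounded second moments and are, jointly with $X$, independent of $(U_k)$. In Appendix A, such errors change $D$ by $O_P(1)$ in norm and are absorbed in $e_k$.

## 4. Statistical inference

### 4.1. Recovery of the frequencies

**Lemma 1.** *Almost surely, for every $L$, the empirical distribution of $(Z_1\tau_k,\dots,Z_L\tau_k)$ modulo $2\pi$, $k\in K_n$, converges weakly to the uniform distribution on the torus.*

*Proof.* This is Weyl's metric argument. Let $c_n(x)=N_n^{-1}\sum_{k\in K_n}e^{ix\tau_k}$. Since the $\tau_k$ are separated,
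$$\int|c_n(x)|^2e^{-x^2}dx=\frac{\sqrt\pi}{N_n^2}\sum_{k,l\in K_n}e^{-(\tau_k-\tau_l)^2/4}\le\frac C{N_n}.$$
Summing over $n$ shows that $c_n(x)\to0$ for almost every $x$. Each nontrivial integer combination of the $Z_j$ has a density. Hence all nontrivial Fourier coefficients of the empirical distributions tend to zero a.s. ∎

Fix $v\ne0$. Since $w$ is entire, $B_j=R_j|w(Z_j)|>0$ for all $j$ a.s. Apply Theorem 1 to $v$ and to its derivative $v'$. Call the resulting statistics $\hat\xi^{(n)}$ and $\hat\zeta^{(n)}$, and set
$$\hat\Phi_n(a,b)=\frac1{N_n}\sum_{k\in K_n}\cos\big(a\hat\xi^{(n)}_k+b\hat\zeta^{(n)}_k\big),\qquad \Phi(a,b)=\prod_jJ_0\Big(B_j\sqrt{a^2+b^2Z_j^2}\Big),$$
where $J_0$ is the Bessel function. Such products appear in [7] as limits of continuous-time averages. Periodogram peaks may be aliases for a general design, so we read the frequencies from $\Phi$.

**Theorem 2.** *Assume (D) and $m=O(\mu)$.*

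*(i) $\hat\Phi_n(a,b)\to\Phi(a,b)$ in probability for all $a,b\in\mathbb R$.*

*(ii) All $(Z_j,A_j)$, and hence the whole path (3), are determined by the observations.*

*(iii) There is a Borel map, not depending on $(\alpha,f)$, that a.s. recovers $\alpha$ and the measure $f(x)dx$ from $\Phi$. Distinct parameters with $m=O(\mu)$ give mutually singular laws of the observations.*

*Proof.* (i) The cosine is Lipschitz. By Theorem 1 and (6), we may therefore replace the statistics by the first $L$ terms of the true series, at a cost that vanishes in probability as $n\to\infty$ and then $L\to\infty$. Since $\mathcal Fv'(x)=-ixw(x)$, the argument of the cosine becomes
$$\sum_{j\le L}\operatorname{Re}\big(A_jw(Z_j)(a-ibZ_j)e^{iZ_j\tau_k}\big).$$
By Lemma 1, the average converges to the product of the first $L$ factors of $\Phi$. Let $L\to\infty$.

(ii) For $s\ge0$ put $b_j(s)=B_j(1+sZ_j^2)^{1/2}$. These numbers are square summable. Hence $a\mapsto\Phi(a,a\sqrt s)=\prod_jJ_0(ab_j(s))$ is continuous and vanishes only where a factor does. Its first positive zero is the first positive zero of $J_0$ divided by $\max_jb_j(s)$. Dividing out this factor and repeating recovers the set $\{b_j(s):j\ge1\}$.

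Thus $\Phi$ determines the union of the graphs of the affine functions
$$s\mapsto B_j^2+sB_j^2Z_j^2,\qquad s\ge0 .$$
If the graph of an affine function on $[0,\infty)$ lies in this countable union, it meets one of these graphs twice and so equals it. Hence $\Phi$ determines the pairs $(B_j,Z_j)$, and also $R_j=B_j/|w(Z_j)|$.

This shows that $(Z_j,R_j)_j\mapsto\Phi|_{\mathbb Q^2}$ is injective on the Borel set of sequences with distinct $Z_j$, with $w(Z_j)\ne0$, and with $(\rho_j)$ strictly decreasing and square summable. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse [11, Section 15.A]. Along a subsequence, (i) holds a.s. at all rational points. So the $(Z_j,R_j)$ are determined by the observations.

The phases come next. Theorem 1, (6), Lemma 1 and the Cauchy–Schwarz inequality give
$$\frac2{N_n}\sum_{k\in K_n}\hat\xi^{(n)}_ke^{-iZ_j\tau_k}\to A_jw(Z_j)\quad\text{in probability}.$$

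(iii) The law of large numbers for the Poisson process gives, a.s. for all rational $0<x<y$,
$$\alpha=\lim_{j\to\infty}\frac{\log j}{\log(1/\rho_j)},\qquad c_\alpha\int_x^yf=\lim_{r\downarrow0}r^\alpha\,\#\{j:x<Z_j\le y,\ R_j>r\}.$$
Composing with the inverse map from (ii) gives the required map. For two parameters, choose one subsequence along which (i) holds a.s. at all rational points under both. The event that the map returns the first parameter then has probability one under the first law and zero under the second. ∎

### 4.2. Designs that are too sparse

**Theorem 3.** *Suppose that $f(x)\ge cx^{-1-\beta}$ near the origin, where $0<\beta<\alpha$. Let $0=t_0<t_1<\dots$ be deterministic with*
$$\sum_k(t_k-t_{k-1})^{-\beta}<\infty, \tag{7}$$
*and put $Y=(X(t_k))_{k\ge1}$.*

*(i) For every $\varepsilon>0$, the joint law of $Y$ and $\{(Z_j,A_j):Z_j>\varepsilon\}$ is equivalent to the product of its marginals.*

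*(ii) Replacing $f$ by any spectral density that agrees with it near the origin gives an equivalent law of $Y$.*

*(iii) For every $s>0$ other than the $t_k$, the conditional law of $X(s)$ given $Y$ is a.s. equivalent to Lebesgue measure.*

The proof is in Appendix B. By conditioning, the theorem also applies to random times that are independent of $X$ and satisfy (7) a.s. Convergence in probability is preserved under equivalence of laws. So (ii) rules out a consistent estimator of $\int_x^yf$ for any $0<x<y$.

### 4.3. Real harmonizable fractional stable motions

Now let $f(x)\asymp x^{-1-\beta}$ near the origin, with $\beta=\alpha H$. This includes the HFSM, for which $f(x)=2x^{-1-\alpha H}$.

**Corollary 1.** *If $\limsup_{T\to\infty}S(T)/\log^2T=\infty$, the conclusions of Theorem 2 hold with $\mu(d)=d^{\beta}$. If $S$ is bounded, the conclusions of Theorem 3 hold.*

*Proof.* Suppose that (D) fails for $\mu(d)=d^\beta$. Then the gaps with length in $(d/2,d]$ contribute at most $C\log T$ to $S(T)$. Summing over dyadic $d\in[1,2T]$ gives $S(T)=O(\log^2T)$.

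If $S$ is bounded, the gaps tend to infinity. The jitter changes each gap by at most one, so (7) holds a.s. ∎

**Example 1 (power grids).** Let $\tau_k$ be proportional to $k^\gamma$, $\gamma\ge1$. The gaps are of order $k^{\gamma-1}$. Reconstruction is therefore possible for $\gamma<1+1/(\alpha H)$ and impossible for $\gamma>1+1/(\alpha H)$. For instance, one observation near each perfect square determines a HFSM if $\alpha H<1$, and does not if $\alpha H>1$.

On a finer scale, suppose that $(\tau_k-\tau_{k-1})^{\alpha H}\asymp k\log^ak$. Then (D) holds for $a<-1$, and (7) holds for $a>1$.

**Example 2 (universal designs).** *The jittered grid $k^\gamma$, $\gamma\ge1$, determines every process (1) if and only if $\gamma\le3/2$.*

Indeed, $\mu(d)=(d/\log(ed))^2$ satisfies $m=O(\mu)$ for all $(\alpha,f)$. If $\gamma\le3/2$, the first $n$ gaps are $O(\sqrt n)$, so the ratio in (D) is at least $c\log n$. If $\gamma>3/2$, take a HFSM with $1/(\gamma-1)<\alpha H<2$.

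**Example 3 (Poisson sampling).** Let the times form a Poisson process on $[1,\infty)$, independent of $X$, with intensity $t^{-q}$, $0\le q<1$. The transition is at
$$q_c=\frac1{1+\min(\alpha H,1)} .$$

For $q<q_c$, keep the unit cells that contain exactly one point. Given these cells, the design has the form of Section 2.2. It has of order $T^{1-q}$ points up to time $T$, and at most $T^{1-q}/C$ of its gaps exceed $CT^q$. Hence $N(T,CT^q)\asymp T^{1-q}$ for large $C$. If $q<1/2$, also $N(T,1)\asymp T^{1-2q}$. One of these two counts gives (D).

For $q>q_c$, choose $0<b<\min(\beta,1)$ with $q(1+b)>1$. The gap $G$ after a point at $t$ satisfies $\mathbb P(G\le g)\le gt^{-q}$, so $\mathbb EG^{-b}\le Ct^{-qb}$. By Mecke's formula, the sum of the gaps to the power $-b$ has finite mean. This implies (7).

## 5. Finite samples

Let $X$ be a HFSM with $\beta=\alpha H<1$. This covers every $\alpha\le1$, including the case $\alpha=0.75$ in which the simulations of [8] suffer from dominating amplitudes.

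We observe $X$ at the points of an independent Poisson process on $[0,T]$ with rate $1/d$, where $d=d_T\ge1$. The analogue of $S(T)$ is $S_T=Td^{-1-\beta}$. Fix a nonnegative taper $0\ne\varphi\in C_c^\infty(0,1)$, and consider the Fourier coefficients of the continuous-time path,
$$\theta_x=\frac1T\int_0^T\varphi(t/T)X(t)e^{-itx}dt,\qquad x\in\tfrac{2\pi}T\mathbb Z .$$

**Theorem 4.** *Let $S_T\to\infty$.*

*(i) There is an estimator, computable in time polynomial in $T$, with*
$$\max_{1\le x\le2}|\hat\theta_x-\theta_x|=O_P\big((S_T^{-1}\log^6T)^{1/\alpha}\big).$$

*(ii) If also $d\to\infty$, there is $c>0$ such that, for large $T$, every estimator satisfies*
$$\mathbb P\Big(\max_{1\le x\le2}|\hat\theta_x-\theta_x|>cS_T^{-1/\alpha}\Big)\ge\tfrac13 .$$

The proof is in Appendix C. The parameters $\alpha$ and $H$ enter the estimator only through tuning constants.

**Remark 2.** A sinusoid of amplitude $R_j$ contributes a peak of height comparable to $R_j$ to $\theta$. The band $[1,2]$ contains of order $S_T$ sinusoids with amplitude above $S_T^{-1/\alpha}$. Up to logarithms, $S_T$ is thus the number of peaks that rise above the best achievable error. It is smaller than the number of observations by the factor $d^{\alpha H}$.

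## 6. Conclusion

The information carried by a sampled path of a fractional harmonizable stable process is governed by the sum of the gaps to the power $-\alpha H$. When this sum grows faster than $\log^2T$, nothing is lost by sampling. When it converges, neither the path nor the spectral density can be recovered.

The logarithmic window between the two conditions is not settled here. It contains the critical grid $\gamma=1+1/(\alpha H)$. Theorem 3 does not exclude estimating $\alpha$ and $H$ from the lowest frequencies. Finally, the statistics of Theorem 1 use exhaustive search, and we have an efficient algorithm only in the setting of Theorem 4.

## Appendix A. Proof of Theorem 1

We drop the index $n$ and put $\sigma^2=\kappa^{1/2}\mu(d)$. Then
$$\sigma\to\infty,\qquad m(d)=o(\sigma^2),\qquad \frac{\sigma^2\log T}N=\kappa^{-1/2}. \tag{8}$$
Also $N\le T$, so $T\to\infty$ and eventually $\sigma^2\le T$.

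For $u\in[0,1]$ let $V_k(u)=X(\tau_k+u)-X(\tau_k)$, and let $W_k^2=\int_0^1V_k(u)^2du$. By (4), $\mathbb E'V_k(u)^2\le2Q$ and $\mathbb E'V_k(u)^4\le12Q^2$. Hence the averages over $k\in K$ of
$$V_k(U_k)^2,\qquad V_{k-1}(U_{k-1})^2,\qquad W_k^2,\qquad W_k^4 \tag{9}$$
are $O_P(1)$.

Let $\mathcal G$ be the set of $(b,z)\in\mathbb C\times[0,T]$ with $|b|\le T$ whose three real coordinates lie in $T^{-5}\mathbb Z$. Then $\log|\mathcal G|=O(\log T)$.

**Step 1: a finite list that approximates the increments.** Let $\mathcal C$ be the list of all vectors
$$\Big(\sum_{l=1}^{\lceil\sigma^2\rceil}\operatorname{Re}\Big(b_l\int_{\tau_{k-1}}^{\tau_k}e^{isz_l}ds\Big)\Big)_{k\in K},\qquad(b_l,z_l)\in\mathcal G .$$
By (8), $\log|\mathcal C|=o(N)$. Put $D_k=X(t_k)-X(t_{k-1})$. We claim that
$$\min_{c\in\mathcal C}\|D-c\|=o_P(\sigma). \tag{10}$$

Call $j$ *large* if $R_j\min(1,Z_jd)>1$. The number of large indices has mean $c_\alpha m(d)=o(\sigma^2)$. The $j$-th term of $X(\tau_k)-X(\tau_{k-1})$ has the form used in $\mathcal C$, with $b=iA_jZ_j$ and $z=Z_j$.

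If $Z_j\le1$, then $|b|\le\sqrt Q$. Large indices with $Z_j>1$ lie in the finite set $\{j:\rho_j>1\}$, which does not depend on $n$. So with probability tending to one there are at most $\sigma^2$ large indices, and all of them have $|b|,z\le T$. Rounding the coordinates towards zero to $\mathcal G$ changes each term by at most $3T^{-2}$, and their sum by at most $1$.

The other indices contribute a variable whose second moment is at most
$$2\int\big(r\min(1,xd)\big)^2\,\mathbf 1\{r\min(1,xd)\le1\}\,d\nu=\frac{2\alpha c_\alpha}{2-\alpha}\,m(d)=o(\sigma^2).$$
Finally, $D_k$ differs from $X(\tau_k)-X(\tau_{k-1})$ by $V_k(U_k)-V_{k-1}(U_{k-1})$. Together with (9), this proves (10).

**Step 2: sequential prediction.** We use a median version of the weighted majority algorithm [13]. Say that $c\in\mathcal C$ *errs* at $l\in K$ if $|D_l-c_l|>\sigma$. At index $k\in K$, give $c$ the weight $2^{-e}$, where $e$ is the number of its errors at indices $l<k$. Let $p_k$ be the smallest weighted median of the numbers $c_k$, $c\in\mathcal C$.

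If $|D_k-p_k|>\sigma$, then vectors carrying at least half of the weight err at $k$. The total weight is then multiplied by at most $3/4$. Let $E$ be the number of such $k$, and let $E^*$ be the least number of errors of any $c$. It follows that $2^{-E^*}\le|\mathcal C|(3/4)^E$. By (10), $E^*=o_P(N)$, so
$$E\le4(\log|\mathcal C|+E^*)=o_P(N). \tag{11}$$

**Step 3: mollification from one observation.** Let $[y]$ denote the projection of $y\in\mathbb R$ onto $[-3\sigma,3\sigma]$, and put
$$y_k=v(U_k)\,[D_k-p_k].$$
Let $\mathcal A_k$ be generated by all $(Z_j,A_j)$ and by $U_1,\dots,U_k$. We have $D_k-p_k=e_k+V_k(U_k)$, where $e_k=X(\tau_k)-X(t_{k-1})-p_k$ is $\mathcal A_{k-1}$-measurable. Since $\int v=0$,
$$\bar y_k:=\mathbb E[y_k\mid\mathcal A_{k-1}]=\int_0^1v(u)\,[e_k+V_k(u)]\,du,\qquad \xi_k=\int_0^1v(u)\big(e_k+V_k(u)\big)du .$$

We may subtract the constants $[e_k]$ and $e_k$, respectively, from the factors multiplying $v$. The projection is 1-Lipschitz, so $|\bar y_k-\xi_k|\le2\|v\|_\infty W_k$ for every $k$.

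If $|e_k|\le2\sigma$, the projection moves $e_k+V_k(u)$ by at most $(|V_k(u)|-\sigma)_+\le V_k(u)^2/\sigma$. In this case $|\bar y_k-\xi_k|\le\|v\|_\infty W_k^2/\sigma$.

If $|e_k|>2\sigma$, then $|D_k-p_k|>\sigma$ or $|V_k(U_k)|>\sigma$. By (9) and (11), this happens for $o_P(N)$ indices.

By (9) and the Cauchy–Schwarz inequality, the average of $|\bar y_k-\xi_k|$ is therefore $o_P(1)$. The average of $|\bar y_k-\xi_k|^4$ is $O_P(1)$. Hölder's inequality yields
$$\|\bar y-\xi\|=o_P(1). \tag{12}$$

**Step 4: least squares.** Let $\mathcal D$ be the list of all vectors
$$\Big(\sum_{l=1}^{\lceil\kappa^{1/4}\rceil}\operatorname{Re}(b_le^{iz_l\tau_k})\Big)_{k\in K},\qquad(b_l,z_l)\in\mathcal G .$$
Let $\hat\xi$ be the first element of $\mathcal D$ that minimizes $\|y-c\|$. For each fixed $L$, rounding shows that the distance from $\xi^L$ to $\mathcal D$ tends to zero a.s. By (6) and (12), $\min_{c\in\mathcal D}\|c-\bar y\|=o_P(1)$.

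The variables $y_k-\bar y_k$ are martingale differences bounded by $6\sigma\|v\|_\infty$. Azuma's inequality states that $\mathbb P(|\sum_k\eta_k|>s)\le2\exp(-s^2/(2\sum_ka_k^2))$ for martingale differences with $|\eta_k|\le a_k$. We apply it to each pair in $\mathcal D$. With probability at least $1-2/|\mathcal D|$,
$$|\langle y-\bar y,c-c'\rangle|\le\varepsilon\|c-c'\|\quad\text{for all }c,c'\in\mathcal D,\qquad\text{where }\varepsilon=C\sigma\sqrt{\frac{\log|\mathcal D|}N}.$$
By (8), $\varepsilon=O(\kappa^{-1/8})$. On this event, minimality gives, for every $c\in\mathcal D$,
$$\|\hat\xi-\bar y\|^2-\|c-\bar y\|^2\le2\langle y-\bar y,\hat\xi-c\rangle\le2\varepsilon\big(\|\hat\xi-\bar y\|+\|c-\bar y\|\big).$$
Hence $\|\hat\xi-\bar y\|\le\min_c\|c-\bar y\|+2\varepsilon=o_P(1)$. With (12), this proves the theorem. ∎

## Appendix B. Proof of Theorem 3

Let $0<t_1<t_2<\dots$ be a finite or infinite sequence. Let $d_k$ be the distance from $t_k$ to the nearest other point of $\{0,t_1,t_2,\dots\}$. Assume that $\Sigma=\sum_kd_k^{-\beta}<\infty$, which follows from (7). Put
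$$\omega(dx)=x^{-1-\beta}dx,\qquad e_k(x)=e^{it_kx}-1,\qquad F_u=\sum_ku_ke_k .$$
Let $\mathcal H$ be the Hilbert space of real sequences with $\|h\|^2=\sum_kh_k^2d_k^{-\beta}<\infty$.

**Lemma 2.** *For each $\varepsilon\in(0,\infty]$ there is $C_0$ such that every finitely supported real $u$ satisfies*
$$\sum_kd_k^\beta u_k^2\le C_0\int_0^\varepsilon|F_u|^2d\omega. \tag{13}$$
*For $\varepsilon=\infty$, the constant depends only on $\beta$.*

*Proof.* First let $\varepsilon=\infty$. We use test functions, as in proofs of local nondeterminism [17]. Take $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi(0)=1$, and set
$$h_k=d_k^\beta u_k,\qquad\psi(t)=\sum_kh_k\,\chi\big((t-t_k)/d_k\big).$$
The summands have disjoint supports, and $\psi(0)=0$. Fourier inversion and the Cauchy–Schwarz inequality give
$$\sum_kd_k^\beta u_k^2=\sum_ku_k\big(\psi(t_k)-\psi(0)\big)\le C\Big(\int_0^\infty|F_u|^2d\omega\Big)^{1/2}\Big(\int_0^\infty|\mathcal F\psi|^2x^{1+\beta}dx\Big)^{1/2}.$$

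Fix $y>0$. Apply Plancherel's theorem to the part of $\psi$ with $d_k\le1/y$, and to the second derivative of the rest. This gives
$$\int_y^{2y}|\mathcal F\psi|^2dx\le C\sum_kh_k^2d_k\min\big(1,(yd_k)^{-4}\big).$$
Multiply by $y^\beta$ and integrate over $y>0$. Since $\beta<3$,
$$\int_0^\infty|\mathcal F\psi|^2x^{1+\beta}dx\le C\sum_kh_k^2d_k^{-\beta}=C\sum_kd_k^\beta u_k^2 .$$
This proves (13) for $\varepsilon=\infty$.

Suppose now that (13) fails for a finite $\varepsilon$. Choose $u^{(n)}$ for which its left side equals one and $\int_0^\varepsilon|F_{u^{(n)}}|^2d\omega\to0$. We have
$$\sum_{k>L}|u^{(n)}_k|\le\Big(\sum_{k>L}d_k^{-\beta}\Big)^{1/2}\quad\text{for all }L\ge0,$$
so a subsequence converges in $\ell^1$ to some $u$. Along it, $F_{u^{(n)}}\to F_u$ uniformly on $\mathbb R$, and hence $F_u=0$ on $(0,\varepsilon)$.

The function $F_u$ is holomorphic in the upper half-plane and continuous up to the real axis. By Schwarz reflection it vanishes identically. Since $\omega(\varepsilon,\infty)<\infty$, we get $\int_0^\infty|F_{u^{(n)}}|^2d\omega\to0$. This contradicts the first part. ∎

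**Lemma 3.** *Let $X^\circ$ be a process (1) with spectral density $cx^{-1-\beta}\mathbf 1_{(0,\varepsilon)}(x)$, and let $Y^\circ=(X^\circ(t_k))_k$. For every $h\in\mathcal H$, the laws of $Y^\circ+h$ and $Y^\circ$ are equivalent. Their total variation distance is at most $C(C_0\Sigma)^{1/\alpha}\sup_k|h_k|$, where $C$ depends only on $\alpha$ and $c$.*

*Proof.* We express $h$ through the sinusoids that are already present in $X^\circ$. The construction iterates Maurey's sampling argument [16] on independent layers, in the manner of the golfing scheme [6].

By (2), there is $c_1=c_1(\alpha,c)>0$ such that we may take
$$Y^\circ_k=c_1\sum_js_j^{-1/\alpha}\operatorname{Re}\big(G_je_k(Z_j)\big).$$
Here the $(Z_j,s_j)$ form a Poisson process on $(0,\varepsilon)\times(0,\infty)$ with intensity $\omega(dx)ds$. The real and imaginary parts of the $G_j$ are independent standard normal variables, independent of this process.

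By (13), the functional $F_u\mapsto\sum_ku_kh_k$ has norm at most $C_0^{1/2}\|h\|$ on a subspace of $L^2((0,\varepsilon),\omega;\mathbb C)$, viewed as a real Hilbert space. The Riesz theorem gives a real-linear map $P$ with
$$h_k=\int_0^\varepsilon\operatorname{Re}\big((Ph)\,e_k\big)d\omega\quad\text{for all }k,\qquad\|Ph\|^2_{L^2(\omega)}\le C_0\|h\|^2 .$$

Put $\Lambda=8C_0\Sigma$ and $I_l=\{j:(l-1)\Lambda<s_j\le l\Lambda\}$. The sets $\{Z_j:j\in I_l\}$ are independent Poisson processes with intensity $\Lambda\omega$. Starting from $h^{(0)}=h$, define
$$g_l=Ph^{(l-1)},\qquad h^{(l)}_k=h^{(l-1)}_k-\frac1\Lambda\sum_{j\in I_l}\operatorname{Re}\big(g_l(Z_j)e_k(Z_j)\big).$$
The sum converges absolutely a.s., because $g_l$ and $e_k$ lie in $L^2(\omega)$ and $g_l$ depends only on earlier layers. Given those layers, $h^{(l)}_k$ has mean zero and variance at most $4\|g_l\|^2_{L^2(\omega)}/\Lambda$. Summing with the weights $d_k^{-\beta}$ gives
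$$\mathbb E\|h^{(l)}\|^2\le\frac{4C_0\Sigma}\Lambda\,\mathbb E\|h^{(l-1)}\|^2,\qquad\text{so}\qquad\mathbb E\|h^{(l)}\|^2\le2^{-l}\|h\|^2 .$$

For $j\in I_l$ put $a_j=s_j^{1/\alpha}g_l(Z_j)/(c_1\Lambda)$. The factors $s_j^{1/\alpha}$ grow only polynomially in $l$, so
$$\mathbb E\sum_j|a_j|^2\le\sum_l\frac{(l\Lambda)^{2/\alpha}}{c_1^2\Lambda}\,C_02^{1-l}\|h\|^2\le CC_0\Lambda^{2/\alpha-1}\|h\|^2<\infty. \tag{14}$$
Since $h^{(l)}\to0$ a.s.,
$$h_k=c_1\sum_js_j^{-1/\alpha}\operatorname{Re}\big(a_je_k(Z_j)\big)\quad\text{for all }k .$$
This series converges absolutely by the Cauchy–Schwarz inequality.

Given the Poisson process, adding $h$ to $Y^\circ$ thus amounts to replacing each $G_j$ by $G_j+a_j$. By the Cameron–Martin theorem, a shift of a standard Gaussian sequence by $a\in\ell^2$ gives an equivalent law, at total variation distance at most $\|a\|_{\ell^2}$. Integrating over the Poisson process proves the equivalence. The bound on the distance follows from (14) and $\|h\|^2\le\Sigma\sup_kh_k^2$. ∎

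*Proof of Theorem 3.* Write $Y=Y^\varepsilon+h$, where $Y^\varepsilon$ comes from the terms of (3) with $Z_j\le\varepsilon$. The two parts are independent.

By (2) and the lower bound on $f$, the sequence $Y^\varepsilon$ is distributed as the sum of a sequence $Y^\circ$ from Lemma 3, possibly with a smaller $\varepsilon$, and an independent sequence. Hence every shift by an element of $\mathcal H$ preserves the null sets of its law. The same holds for $Y$.

By (4), $\mathbb E'h_k^2\le2\sum_{Z_j>\varepsilon}R_j^2<\infty$ uniformly in $k$. Since $\Sigma<\infty$, we have $h\in\mathcal H$ a.s. Given $\{(Z_j,A_j):Z_j>\varepsilon\}$, the conditional law of $Y$ is therefore a.s. equivalent to the law of $Y^\varepsilon$. So is the unconditional law of $Y$. This proves (i). It also proves (ii), since the law of $Y^\varepsilon$ depends on $f$ only through its restriction to $(0,\varepsilon]$.

For (iii), add $s$ to the design, which preserves (7). The null sets of the law of $(X(s),Y)$ are invariant under all shifts of the first coordinate. So this law is equivalent to that of $(X(s)+G,Y)$, where $G$ is an independent standard normal variable. The latter law has a strictly positive density with respect to the product of Lebesgue measure and the law of $Y$. ∎

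## Appendix C. Proof of Theorem 4

Since $S_T\to\infty$, we have $d=o(T)$.

*Proof of (i).* We repeatedly subtract the current estimate and halve the maximal error, using fresh samples and medians. This follows the pattern of sparse Fourier algorithms [4, 9], applied here to increments.

**Step 1: expansion of the increments.** Regard $y(t)=\varphi(t/T)X(t)$ as a function on $\mathbb R/T\mathbb Z$. Equip $(\mathbb R/T\mathbb Z)\times[0,d]$ with the uniform probability measure. For $0\ne x\in\frac{2\pi}T\mathbb Z$ let
$$\psi_x(s,l)=\frac{e^{isx}(e^{ilx}-1)}{n_x},\qquad n_x^2=2\Big(1-\frac{\sin(xd)}{xd}\Big)\asymp\min(1,|x|d)^2 .$$
These functions are orthonormal and uniformly bounded. In $L^2$,
$$y(s+l)-y(s)=\sum_x\eta_x\psi_x(s,l),\qquad\eta_x=n_x\theta_x .$$
Since $n_x\asymp1$ on $[1,2]$, it suffices to estimate $\eta$.

**Step 2: sparsity.** The real and imaginary parts of $\eta_x$ are $S\alpha S$. The $\alpha$-th powers of their scales are at most $C\sigma_x$, where
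$$\sigma_x=n_x^\alpha\int_{\mathbb R}k(z,x)^\alpha|z|^{-1-\beta}dz,\qquad k(z,x)=|\mathcal F\varphi(T(z-x))-\mathcal F\varphi(-Tx)| .$$
We claim that $\sum_xn_x^\alpha k(z,x)^\alpha\le C\min(1,|z|d)^\alpha$.

For $|z|\le1/T$, the mean value theorem gives $n_xk(z,x)\le C_p|z|d\,(T|x|)^{-p}$ for every $p$. For $|z|>1/T$, use the rapid decay of $\mathcal F\varphi$ together with
$$n_x\le C\min(1,|z|d)\big(1+T\min(|x|,|x-z|)\big).$$
This proves the claim, and hence $\sum_x\sigma_x\le Cd^\beta$.

Let $\Omega=T^{2/\beta}$. If $|z|\le\Omega/2$, restricting the sum in the claim to $|x|>\Omega$ gains a factor $C/(T\Omega)$. Hence $\sum_{|x|>\Omega}\sigma_x\le C\Omega^{-\beta}=CT^{-2}$.

Stable tails give
$$\mathbb P(|\eta_x|>\varepsilon)\le C\sigma_x\varepsilon^{-\alpha},\qquad\mathbb E\min(|\eta_x|,\varepsilon)^2\le C\sigma_x\varepsilon^{2-\alpha}.$$
Consider the $O(\log T)$ levels $\varepsilon=2^{-r}T^{1/\alpha}$, $r=0,1,\dots$, that are at least $T^{-1/\alpha}$. By Markov's inequality, with probability tending to one the following bounds hold, the last one at all levels:
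$$\sup_x|\eta_x|\le T^{1/\alpha},\quad\sup_{|x|>\Omega}|\eta_x|\le T^{-1/\alpha},\quad\sum_x\min(|\eta_x|,\varepsilon)^2\le\varepsilon^{2-\alpha}d^\beta\log^2T. \tag{15}$$
We condition on such a path.

**Step 3: iteration.** Split the sampling times at random into $B\asymp\log^2T$ classes. These are independent Poisson processes of rate $\lambda=1/(Bd)$. Start with $\hat\eta=0$ at the level $\varepsilon=T^{1/\alpha}$, and always keep $\hat\eta_x=0$ for $|x|>\Omega$.

Suppose that $\sup_x|\hat\eta_x-\eta_x|\le\varepsilon$. Put $\eta'_x=\hat\eta_x\mathbf 1\{|\hat\eta_x|>2\varepsilon\}$, so that $|\eta_x-\eta'_x|\le3\min(|\eta_x|,\varepsilon)$. Let
$$g(s,l)=y(s+l)-y(s)-\sum_x\eta'_x\psi_x(s,l).$$
For two unused classes $\Pi,\Pi'$ compute
$$\eta'_x+\frac1{\lambda^2Td}\sum_{s\in\Pi,\ s'\in\Pi':\ s'-s\in[0,d]}(g\bar\psi_x)(s,s'-s).$$
Given the earlier rounds, this statistic has mean $\eta_x$.

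For a function $G$ of two variables, the variance of $\sum_{\Pi\times\Pi'}G$ is
$$\lambda^2\iint|G|^2+\lambda^3\int\Big|\int G\,ds'\Big|^2ds+\lambda^3\int\Big|\int G\,ds\Big|^2ds' .$$
If $G$ is supported in $\{s'-s\in[0,d]\}$, this is at most $3\lambda^2\iint|G|^2$, since $\lambda d\le1$. By (15), the variance of our statistic is therefore at most
$$\frac{C\|g\|_2^2}{\lambda^2Td}\le\frac{C\varepsilon^{2-\alpha}\log^6T}{S_T}.$$
This is at most $\varepsilon^2/100$ as long as $\varepsilon\ge\varepsilon_*:=(C_1S_T^{-1}\log^6T)^{1/\alpha}$, with $C_1$ large.

By Chebyshev's inequality, the real and imaginary parts are then each within $\varepsilon/4$ of their means with probability at least $3/4$. Take their medians over $C\log T$ unused pairs of classes as the new $\hat\eta_x$. By Hoeffding's inequality and a union bound, all errors with $|x|\le\Omega$ are now at most $\varepsilon/2$, except with probability $1/T$. For $|x|>\Omega$ the same bound follows from (15), because $S_T\le T$.

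We stop at the first level below $\varepsilon_*$, which is reached after $O(\log T)$ rounds. ∎

*Proof of (ii).* Let $a=c_2S_T^{-1/\alpha}$. Let $h(t)=\operatorname{Re}(A(e^{itZ}-1))$ be an independent extra term. Its phase is uniform, and $(Z,|A|)$ is distributed as the normalized restriction of $\nu$ to $I=[\frac54,\frac74]\times[a,2a]$.

By Mecke's formula, the law of the Poisson configuration with this point added has density $n_I/\nu(I)$ with respect to the original law, where $n_I$ is the number of points in $I$. Since $\nu(I)\asymp a^{-\alpha}\to\infty$, the total variation distance between the laws of $X+h$ and $X$ tends to zero.

Next we compare the two samples when $h$ is revealed. Since $\beta<1$, Mecke's formula gives $\mathbb E\Sigma\le CS_T$ for the quantity $\Sigma$ of Appendix B. Apply Markov's inequality to $\Sigma$, and Lemma 3 with $\varepsilon=\infty$ conditionally on $h$ and the times. If $c_2$ is small, the joint laws of
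$$\big(h,(t_k,X(t_k))_k\big)\qquad\text{and}\qquad\big(h,(t_k,X(t_k)+h(t_k))_k\big) \tag{16}$$
are within total variation distance $1/10$.

Let $x^*$ be the point of $\frac{2\pi}T\mathbb Z$ nearest to $Z$. For $|u|\le\pi$,
$$|\mathcal F\varphi(u)|\ge\int\varphi(t)\cos\big(u(t-\tfrac12)\big)dt\ge c .$$
So there is $c_3>0$ such that, for large $T$, the contribution of $h$ to $\theta_{x^*}$ has modulus at least $4c_3a$. The contribution of $X$ is $O_P(T^{-1/\alpha})$, since $\sigma_x\le C/T$ on $[1,2]$. This is $o_P(a)$ because $d\to\infty$.

Suppose that, along a sequence of $T\to\infty$, some estimator has maximal error at most $c_3a$ with probability at least $2/3$. By the first comparison, it has this accuracy for $X+h$ with probability at least $2/3-o(1)$. The event $\{|\hat\theta_{x^*}|>2c_3a\}$ then has probability at most $1/3+o(1)$ under the first law in (16), and at least $2/3-o(1)$ under the second. This contradicts the bound $1/10$. ∎
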